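# How far can random features be compressed without losing the optimal learning rate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random features and the Nyström method both make kernel regression affordable. For smooth targets, however, the known guarantees require polynomially more random features than Nyström landmarks, even with leverage score sampling. Data-dependent compression, which prunes and reweights a large pool of features, was proposed as a way to obtain the advantages of both methods. We determine how much of the gap it can close. Suppose the kernel eigenvalues decay as $i^{-\alpha}$ and the target has source exponent $r\in(1/2,1]$. Put $\beta=\alpha(2r-1)$, and let $d=N^{1/(2r\alpha+1)}$ be the Nyström count for $N$ observations. We give a label-free, polynomial-time compression after which ordinary ridge regression attains the minimax rate with $\tilde O(d^\theta)$ features, where $\theta=1+\beta/\min\{\alpha,1+\beta\}\le2$. The previous exponent was $1+\beta$. We prove that $\theta$ is optimal, already for Fourier features of the Gaussian kernel. We then drop all restrictions on the method. In dimension $p$, a rate-optimal predictor for the Gaussian kernel needs $d\min\{p,d^{2r}\}^{1-1/(2r)}$ bits, up to one logarithm, and a combination of landmarks and random features attains this size.

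## 1 Introduction

Kernel ridge regression attains optimal statistical rates over large nonparametric classes [5], but a direct solver needs cubic time in the number $N$ of observations. Two low-rank approximations are in common use. The Nyström method expands the predictor over a set of landmark datapoints. Random feature maps [14] expand it over functions drawn without reference to the data. Random features can be regenerated from a seed, whereas every landmark has $p$ coordinates to store. In exchange, many more random features seem to be needed.

Agrawal, Campbell, Huggins and Broderick [1] asked whether one can have the statistical quality of Nyström together with the convenience of random features in high dimension. They proposed drawing a pool of $J_+$ features, examining it on part of the data, and retaining a small weighted subset. Their bound of $O(\log J_+)$ retained features concerns the Frobenius error on a fixed data set, and its constant depends on that data set. It does not say how many features are needed to keep the statistical guarantee of the exact kernel as $N$ grows.

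We answer this question under the standard source and capacity conditions, with three results.

- **Compression improves polynomially on the guarantees for sampling.** It never needs more than the square of the Nyström count, up to logarithms (Theorem 3.2).
- **Our exponent is optimal.** No label-free reweighting of a polynomial-size pool does better, even for the Gaussian kernel (Theorem 3.3).
- **A combination of landmarks and features has optimal size among all predictors.** We determine this size for every input dimension. In high dimension, no data-independent pool of polynomial size, however designed, can be pruned to the Nyström count (Theorem 4.2).

The idea behind the upper bound is that a smooth target is sensitive to only a few entries of the kernel approximation error, written in the eigenbasis. Independent sampling leaves noise in these entries. Compression can make them exactly zero while controlling the remaining entries in operator norm.

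## 2 Preliminaries and related work

Let $k(x,x')=\mathbb E_{\omega\sim Q}[\varphi(x,\omega)\varphi(x',\omega)]$ with $|\varphi|\le\sqrt2$, and let $\mathcal H$ be its reproducing kernel Hilbert space, assumed separable. The main example is the Gaussian kernel $e^{-\|x-x'\|^2/2}$ with the random Fourier features $\sqrt2\cos(\omega^Tx+b)$, where $\omega\sim N(0,I)$ and $b$ is uniform on $[0,2\pi]$.

We observe $y_n=f(x_n)+\xi_n$ for $n\le N$. The inputs are i.i.d. from an unknown distribution $\mu$. The noise variables are independent of each other and of everything else, with mean zero and variance one. Let $L$ be the integral operator of $k$ on $L^2(\mu)$.

**Assumption 2.1.** For fixed $\alpha>1$ and $r\in(1/2,1]$:

(a) the eigenvalues of $L$ satisfy $\lambda_i(L)\le i^{-\alpha}$;

(b) the target lies in $\mathcal F=\{L^rg:\|g\|_\mu\le1\}$, viewed as a subset of the unit ball of $\mathcal H$.

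Throughout, we set
$$
d=\lceil N^{1/(2r\alpha+1)}\rceil,\quad \lambda=d^{-\alpha},\quad \epsilon=\lambda^{2r}\asymp \frac dN,\quad \beta=\alpha(2r-1),\quad \theta=1+\frac{\beta}{\min\{\alpha,1+\beta\}} .
$$
The minimax rate is of order $\epsilon$ [5]. Note that $\theta=\max\{2r,\,1+\beta/(1+\beta)\}$, so $\theta\le2$ and $\theta<1+\beta$.

A pool consists of $J_+$ independent features $\varphi_j=\varphi(\cdot,\omega_j)$. Weights $w\in\mathbb R_+^{J_+}$ define the kernel $k_w=J_+^{-1}\sum_jw_j\,\varphi_j\otimes\varphi_j$. We write $\hat f_{w,t}$ for the minimizer of $N^{-1}\sum_n(y_n-g(x_n))^2+t\|g\|_{k_w}^2$. This is linear ridge regression on $\|w\|_0$ features. The risk $\mathcal R(\hat f,f)=\mathbb E_\xi\|\hat f-f\|_\mu^2$ is conditional on the inputs and the pool.

We assume $J_+\le N^{c_*}$ for a fixed $c_*\ge3$, and we take $N$ sufficiently large. Constants $c,C$ may depend on $\alpha,r,c_*$ and a failure probability $\delta$. They never depend on $k$, $\mu$ or $p$. For a positive semidefinite operator $A$, we write $A_t=A+tI$ and $\mathrm{df}_t(A)=\operatorname{tr}(AA_t^{-1})$.

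**Feature counts.** With leverage scores, $\tilde O(d)$ Nyström landmarks give risk $O(\epsilon)$ [16]. Rudi and Rosasco [17] obtain the same rate with $\tilde O(d^{\alpha+2r-1})$ plain random features, or with $\tilde O(d^{1+\beta})$ features sampled by leverage scores. They point out the gap between the two methods, which had been studied earlier in [22]. Leverage sampling is developed further in [2, 3, 12, 20]. The count $d^{1+\beta}$ is the smallest we know of for ridge regression under Assumption 2.1. It is also the threshold in the deterministic equivalents of [8] for independent, well-concentrated features. With a different estimator, Bach's approximation theorem [3] gives $\tilde O(d^{2r})$ features: fit the exact kernel model, then approximate it by features.

**Sparsification.** Our pruning routine descends from [4, 15]. It is the discrepancy walk of Lau, Wang and Zhou [11], run with a weighted barrier of the kind used for dimension-free bounds in [6, 7]. Matching leading spectral components exactly is familiar from kernel quadrature [10]. What is new here is the choice of the components to match, the resulting exponent, and the lower bounds.

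**Model size.** Zhu and Lafferty [23] determine the storage needed for optimal estimation over a known Sobolev ellipsoid, where order $d$ bits suffice. In our setting the ellipsoid depends on the unknown $\mu$, and this changes the answer. Landmarks and Fourier features have been combined before, for drawing Gaussian process samples [21].

## 3 Random feature compression for regression

As in [1], we evaluate the pool on a small part of the data, choose sparse nonnegative weights, and compute only the retained features on the whole data set.

### 3.1 Algorithm derivation

Using the first $S$ inputs, define
$$
z_j=\frac{(\varphi_j(x_n))_{n\le S}}{\sqrt{SJ_+}},\qquad K=\sum_jz_jz_j^T,\qquad \hat K=\sum_jw_jz_jz_j^T,\qquad E=K_\lambda^{-1/2}(\hat K-K)K_\lambda^{-1/2}.
$$
On these inputs, the bias of ridge regression for a target $K_\lambda^rg$ is $\lambda\hat K_\lambda^{-1}K_\lambda^rg$. With $\Gamma=(K_\lambda/\lambda)^{r-1/2}$, the resolvent identity gives
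$$
\hat K_\lambda^{-1}K_\lambda^r=K_\lambda^{r-1}-\lambda^{r-1/2}\,\hat K_\lambda^{-1}K_\lambda^{1/2}\,E\,\Gamma. \tag{1}
$$
The bias therefore has the optimal order $\lambda^r$ as soon as $\|E\|\le1/2$ and $\|E\Gamma\|\le1$. A spectral sparsifier gives $\|E\|\approx\sqrt{d/J}$, while $\|\Gamma\|$ can be of order $d^{\beta/2}$. This accounts for the old count $d^{1+\beta}$.

But $\Gamma$ is large only on the leading eigenvectors of $K$, and each entry of $E$ is a linear function of $w-\mathbf 1$. With $J$ features we can afford to set order $J$ entries to zero. Let $P_a$ project onto the first $\min\{a,S\}$ eigenvectors of $K$. Put $Q_0=P_d$ and $Q_l=P_{2^ld}-P_{2^{l-1}d}$ for $l\ge1$. We impose
$$
Q_lEP_{a_l}=0\ \text{ for all } l,\qquad a_l=\Big\lfloor\big(d^{1+\beta-\theta}\,2^{-l(\alpha-1)}\big)^{1/\beta}\Big\rfloor, \tag{2}
$$
together with the normalizations
$$
\textstyle\sum_jw_j=J_+,\qquad \operatorname{tr}E=0. \tag{3}
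$$
The later blocks carry little trace, so we can also demand more accuracy on them. We do this by sparsifying after multiplication by $\Theta=\sum_l2^{l(\alpha-1)/2}Q_l$. The exponent $\theta$ is chosen so that (2) is affordable.

**Lemma 3.1.** For each $l$, condition (2) consists of at most $d^\theta$ scalar equations.

*Proof.* There are at most $2^lda_l$ equations, and we may assume $a_l\ge1$. Let $t=\min\{\beta,\alpha-1\}$. Then $\theta=1+\beta/(1+t)$, so $1+\beta-\theta=t(\theta-1)$. Hence $(a_l2^l)^t\le a_l^\beta2^{l(\alpha-1)}\le d^{t(\theta-1)}$. ∎

> **Algorithm 1.**
> **Input:** inputs $(x_n)$, feature distribution $Q$, exponents $\alpha,r$, sizes $J_+,S,J$.
> 1. Draw $J_+$ features and compute $z_1,\dots,z_{J_+}$.
> 2. Diagonalize $K$ and form the vectors $\Theta K_\lambda^{-1/2}z_j$.
> 3. Prune these vectors to at most $J$ by the walk of Lemma A.1, subject to (2) and (3).
> 4. **Return** the features $\sqrt{w_j/J_+}\,\varphi_j$ with $w_j>0$.

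### 3.2 Theoretical results

**Theorem 3.2.** Under Assumption 2.1, run Algorithm 1 with
$$
J_+\ge Cd^{1+\alpha},\qquad S=\lceil\epsilon^{-1}\log^6N\rceil,\qquad J=\lceil Cd^\theta\log^5N\rceil .
$$
With probability at least $1-\delta$ over the inputs and the pool,
$$
\sup_{f\in\mathcal F}\mathcal R(\hat f_{w,\lambda},f)\le C\epsilon .
$$

The weights use no labels, and one set of weights serves every target in $\mathcal F$. The pool is evaluated on only $\tilde O(N/d)$ inputs. At $r=1$, a pool of order $d^{1+\alpha}$, which is the size required by the sampling guarantees, is reduced to $\tilde O(J_+^{2/(1+\alpha)})$ features. Table 1 compares the counts.

**Table 1.** Basis functions sufficient for the minimax rate, without logarithmic factors.

| Method | Count | $\alpha=4,\ r=1$ | $\alpha=4,\ r=3/4$ |
|---|---|---|---|
| Plain random features [17] | $d^{\alpha+2r-1}$ | $N^{5/9}$ | $N^{9/14}$ |
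| Leverage score sampling [17] | $d^{1+\beta}$ | $N^{5/9}$ | $N^{3/7}$ |
| **Algorithm 1** (optimal by Theorem 3.3) | $d^{\theta}$ | $N^{2/9}$ | $N^{5/21}$ |
| Features with any estimator [3] (optimal by Theorem 3.3(a)) | $d^{2r}$ | $N^{2/9}$ | $N^{3/14}$ |
| Nyström [16] | $d$ | $N^{1/9}$ | $N^{1/7}$ |

The two terms in $\theta=\max\{2r,1+\beta/(1+\beta)\}$ come from different obstructions. With too few features, their span misses the target. With somewhat more, the span may be adequate, but no choice of label-free weights gives both small bias and small variance.

**Theorem 3.3.** Let $k$ be the Gaussian kernel.

(a) For every $J\ge1$ there are a distribution $\mu$ on $\mathbb R$ and a target $f$ satisfying Assumption 2.1 such that every linear combination $g$ of $J$ cosines, with arbitrary frequencies and phases, has $\|g-f\|_\mu^2\ge cJ^{-\alpha}$.

(b) For every large $N$ there are a distribution $\mu$ on a Euclidean space and targets $f_1,\dots,f_a$ satisfying Assumption 2.1 with the following property. With probability $1-o(1)$ over the inputs and a pool of random Fourier features, every $w\ge0$ with
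$$
\|w\|_0\le d^{1+\beta/(1+\beta)}(\log N)^{-1-4\alpha}
$$
satisfies $\inf_{t>0}\mathcal R(\hat f_{w,t},f_s)\ge\epsilon\log N$ for more than half of the indices $s$.

Part (b) does not require $k_w$ to approximate $k$, and it lets an oracle tune the ridge parameter for each target.

**Corollary 3.4.** In the worst case under Assumption 2.1, label-free compression followed by ridge regression needs $\tilde\Theta(N^{\theta/(2r\alpha+1)})$ features to attain risk $O(\epsilon)$ with probability $2/3$.

*Proof.* Theorem 3.2 gives the upper bound. Theorem 3.3(a) forces $J\ge c\,\epsilon^{-1/\alpha}=cd^{2r}$. For any label-free rule, possibly randomized, whose output is as sparse as in Theorem 3.3(b), averaging over $s$ gives a fixed target on which it fails with probability at least $1/2-o(1)$. ∎

In particular, $\theta=2r$ exactly when $2r+1/\alpha\ge2$. In this range, ordinary ridge regression on our features uses as few Fourier features as any estimator can, up to logarithms.

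## 4 Combining random features with Nyström landmarks

Theorem 3.3 leaves open whether a better designed pool could reach the Nyström count. A comparison of counts also overlooks the fact that a landmark costs $p$ numbers to store, while a feature costs one index. We now address both points. The first step is to use landmarks for the smoothest part of the predictor and features for the remainder.

**Proposition 4.1.** Under Assumption 2.1, let $J_+=N^3$ and $1\le m\le d$. There is a polynomial-time estimator $\hat f$ that is a linear combination of $O(m)$ functions $k(x_n,\cdot)$ and $O(d^{2r}/m^{2r-1})$ pool features, and that satisfies $\sup_{f\in\mathcal F}\mathcal R(\hat f,f)\le C\epsilon$ with probability at least $1-\delta$. For $m=1$ it uses no landmarks.

A *$B$-bit method* has a codebook of $2^B$ functions and uses the data to select one of them. The codebook may be random, but it is independent of the data and does not depend on $\mu$ or $f$. Define
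$$
D=d\,\min\{p,d^{2r}\}^{1-1/(2r)} .
$$

**Theorem 4.2.** Consider the Gaussian kernel on $\mathbb R^p$, and problems satisfying Assumption 2.1 whose inputs lie in the ball of radius $N^2$.

(a) There is an $O(D\log N)$-bit method with $\sup_{f\in\mathcal F}\mathcal R(\hat f,f)\le C\epsilon$ with probability at least $1-\delta$.

(b) For every $A\ge1$ there is $c_A>0$ such that the following holds for large $N$. Fix any family, possibly random, of at most $e^{c_AD}$ linear spaces of functions on $\mathbb R^p$, each of dimension at most $c_AD$. Then for some problem, with probability at least $1/2$, every $g$ in these spaces has $\|g-f\|_\mu^2\ge A\epsilon$.

Applying (b) to the lines spanned by the codewords shows that $\Omega(D)$ bits are necessary. Applying it to the spans of $J$-element subsets shows that any data-independent pool of functions must satisfy
$$
J\log J_+\ge cD .
$$
For $p\ge d^{2r}$, reaching $J=O(d)$ thus requires a pool of size $\exp(\Omega(d^{2r-1}))$.

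For $1\ll p\ll d^{2r}$, the size $D$ is smaller than both the $dp$ numbers stored by Nyström and the $d^{2r}$ terms that Fourier features need by Theorem 3.3(a). For example, when $r=1$ and $p=d$, each method alone has size about $d^2$, and the combination has size about $d^{3/2}$.

## 5 Conclusion

We have found the exponent of the number of compressed random features needed for optimal ridge regression, and the size of the smallest rate-optimal Gaussian kernel predictor in every dimension. Some questions remain. Our bounds match only up to logarithms, and Theorem 3.3(b) uses an input dimension that grows with $N$. Algorithm 1 runs in polynomial time, but we have not shown that it is faster than a single ridge fit on the whole pool. Its proven savings are in prediction and in training after the compression. It would also be useful to know whether a greedy method like that of [1] can reach the exponent $\theta$.

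## A Proof of Theorem 3.2

### A.1 Pruning under linear constraints

**Lemma A.1.** Let $y_1,\dots,y_M$ satisfy $\sum_jy_jy_j^T\preceq I$ and $\sum_j\|y_j\|^2\le\Delta$, where $\Delta\ge1$. Let $q$ linear functionals on $\mathbb R^M$ be given. If $J\ge C(\Delta+q)$, there is $w\ge0$ with $\|w\|_0\le J$ such that all the functionals vanish on $w-\mathbf 1$ and
$$
\Big\|\sum_j(w_j-1)y_jy_j^T\Big\|\le C\sqrt{\Delta/J}.
$$
It can be found with polynomially many arithmetic operations, eigendecompositions and scalar root computations.

*Proof.* If all $y_j$ vanish, this is Carathéodory's theorem. Otherwise add the functional $w\mapsto\sum_jw_j\|y_j\|^2$ to the list, start from $w=\mathbf 1$, and proceed in rounds.

Suppose a round begins with $m>J$ nonzero weights. Put $A_j=w_jy_jy_j^T$ for these indices, assume $\sum_jA_j\preceq2I$, and restrict to the range of this sum. For $x\in[-1,1]^m$, define
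$$
\bar A_j=\operatorname{diag}(A_j,A_j),\qquad B=\sum_j\bar A_j,\qquad G(x)=\sum_jx_j\operatorname{diag}(A_j,-A_j),
$$
$$
\Phi(x)=\min_{u>\|G(x)\|}\Big\{u+\frac1m\operatorname{tr}B(uI-G(x))^{-1}\Big\}.
$$
Since $B\succ0$, the minimum is attained. We have $\|G(x)\|\le\Phi(x)$ and $\Phi(0)\le2\sqrt{2\Delta/m}$.

At the minimizing $u$, the matrix $R=(uI-G(x))^{-1}$ satisfies $\operatorname{tr}BR^2=m$. Set $s_j=\operatorname{tr}\bar A_jR$ and $s'_j=\operatorname{tr}\bar A_jRBR$. By Cauchy–Schwarz and $B\preceq2I$,
$$
\sum_js_j\le\sqrt{2\Delta m},\qquad \sum_js_j'\le2m .
$$

Start at $x=0$, and continue while fewer than $m/4$ coordinates equal $\pm1$. There is then a set $T$ of at least $m/2$ indices with $|x_j|<1$, $s_j\le8\sqrt{2\Delta/m}$ and $s'_j\le16$. Consider the vectors $h$ supported on $T$ such that $h\perp x$, $\operatorname{tr}BRG(h)R=0$, and every functional vanishes on $(w_jh_j)_j$. They form a space of dimension at least $|T|-q-3\ge|T|/2$.

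The quadratic form $\mathcal Q(h)=\operatorname{tr}BRG(h)RG(h)R$ is positive semidefinite. Because $A_j$ has rank at most one, $\mathcal Q(e_j)\le s_js_j'$. Comparing traces, we find a unit vector $h$ in our space with $\mathcal Q(h)\le C\sqrt{\Delta/m}$. Moreover
$$
\|R^{1/2}G(h)R^{1/2}\|\le\sum_j|h_j|s_j\le8\sqrt{2\Delta}.
$$
Take the largest $t\le(16\sqrt{2\Delta})^{-1}$ for which $x+th\in[-1,1]^m$. The inequality $(1-z)^{-1}\le1+z+2z^2$ for $|z|\le1/2$ gives
$$
\Phi(x+th)\le\Phi(x)+2t^2\mathcal Q(h)/m,\qquad \|x+th\|^2=\|x\|^2+t^2 .
$$
The squared step lengths sum to at most $m$, and every shortened step fixes a new coordinate at $\pm1$. The round therefore ends after $O(m\Delta)$ steps, with $\|G(x)\|\le C\sqrt{\Delta/m}$.

After replacing $x$ by $-x$ if necessary, at least $m/8$ coordinates equal $-1$. Replace $w_j$ by $w_j(1+x_j)$. The support sizes decrease geometrically, so the errors of all rounds sum to at most $C\sqrt{\Delta/J}\le1$. This also maintains the assumption $\sum_jA_j\preceq2I$. ∎

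### A.2 The guarantee on the subsample

**Lemma A.2.** Suppose $\lambda_i(K)\le\kappa i^{-\alpha}$ with $\kappa\ge1$, and let $\ell$ be the number of nonzero blocks $Q_l$. If $J\ge C\kappa^3\ell^2d^\theta$, Step 3 returns weights satisfying (3) and
$$
K_\lambda\preceq2\hat K_\lambda,\qquad \mathrm{df}_\lambda(\hat K)\le2\,\mathrm{df}_\lambda(K),\qquad \|\hat K_\lambda^{-1}K_\lambda^r\|\le3\lambda^{r-1}.
$$

*Proof.* The vectors $y_j=\Theta K_\lambda^{-1/2}z_j$ satisfy $\sum_jy_jy_j^T=\Theta^2KK_\lambda^{-1}$. On block $l$, this matrix has at most $2^ld$ eigenvalues, each at most $2^\alpha\kappa2^{-l}$. Apply Lemma A.1 to $y_j/\sqrt{2^\alpha\kappa}$ with $\Delta=\ell d$. By Lemma 3.1, there are at most $\ell d^\theta+2$ constraints. We obtain
$$
\|\Theta E\Theta\|\le\eta:=C\kappa\sqrt{\ell d/J}.
$$
Since $\Theta\succeq I$, we have $\|E\|\le\eta\le1/2$ and $\|Q_lE\|^2\le2^{-l(\alpha-1)}\eta^2$.

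The $i$th eigenvalue of $\Gamma-I$ lies between $0$ and $(\lambda_i(K)/\lambda)^{r-1/2}\le\sqrt\kappa\,(d/i)^{\beta/2}$. By (2), only the indices $i>a_l$ contribute to $Q_lE(\Gamma-I)$. Therefore
$$
\|E(\Gamma-I)\|^2\le\sum_l2^{-l(\alpha-1)}\eta^2\kappa\Big(\frac d{a_l+1}\Big)^\beta\le\ell\kappa\eta^2d^{\theta-1}\le\frac14,
$$
and so $\|E\Gamma\|\le1$.

The bound $\|E\|\le1/2$ gives the first claim. Together with $\operatorname{tr}E=0$, it gives the second. It also gives $\|\hat K_\lambda^{-1}K_\lambda^{1/2}\|\le\sqrt{2/\lambda}$, so (1) yields the third. ∎

### A.3 Sampling the inputs and the pool

Let $\|\cdot\|_n$ be the empirical $L^2$ norm on the first $n$ inputs. Let $\mathcal Sg=(g(x_n))_{n\le S}/\sqrt S$ for $g\in\mathcal H$, and put $K^0=\mathcal S\mathcal S^*$ and $\Sigma_S=\mathcal S^*\mathcal S$. The operator $\Sigma=\mathbb E\,\Sigma_S$ has the same nonzero eigenvalues as $L$, and $\mathcal F=\{\Sigma^{r-1/2}g:\|g\|_{\mathcal H}\le1\}$. Define
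$$
[g]=\inf\Big\{\|g_0\|_{\mathcal H}+\|c\|_1:\ g=g_0+\sum_jc_j\varphi_j\Big\}.
$$

**Lemma A.3.** Let $\epsilon^{-1}\log^6N\le S\le N$ and $J_+\ge Cd^{1+\alpha}$, and fix at most three values $t\in(0,1]$. With probability at least $1-\delta$, the following hold.

(i) Any two norms $\|\cdot\|,\|\cdot\|'$ among $\|\cdot\|_S,\|\cdot\|_N,\|\cdot\|_\mu$ satisfy $\|g\|^2\le4\|g\|'^2+3\epsilon[g]^2$ for all $g$.

(ii) $\lambda_i(K)\le Ci^{-\alpha}\log N$ for all $i$. At the fixed values of $t$, both $\mathrm{df}_t(K)$ and $\mathrm{df}_t(K^0)$ are at most $Ct^{-1/\alpha}$.

(iii) Every $f\in\mathcal F$ satisfies $\|(\Sigma_S+\lambda)^{1/2-r}f\|_{\mathcal H}\le2$ and $\|K_\lambda^{-r}\mathcal Sf\|\le4$.

*Proof.* (i) Condition on the pool. The class $\mathcal G=\{g:[g]\le1\}$ is bounded by $\sqrt2$. Its worst-case Rademacher complexity on $n$ points is $\mathfrak R_n\le C\sqrt{\log(2J_+)/n}$. For independent signs $\sigma_i$, let
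$$
Z_\tau=\sup\Big\{\Big|\frac1n\sum_{i\le n}\sigma_ig(x_i)^2\Big|:\ g\in\mathcal G,\ \|g\|_n^2\le\tau\Big\}.
$$
Lemma 2.2 of [18], applied to the squared loss, states that $\mathbb E_\sigma Z_\tau\le C\sqrt\tau\,\log^{3/2}(64n)\,\mathfrak R_n$. The Khintchine–Kahane inequality then gives
$$
\mathbb E_\sigma(Z_\tau-\tau/6)_+\le\frac3{2\tau}\,\mathbb E_\sigma Z_\tau^2\le\frac{C\log^4N}n .
$$
Sum over the dyadic shells $\tau/2<\|g\|_n^2\le\tau$ with $1/n\le\tau\le2$. The remaining functions contribute at most $1/n$. Hence
$$
\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i\le n}\Big(\sigma_i-\frac13\Big)g(x_i)^2\le\frac{C\log^5N}n .
$$
Now write $\frac23(u-2v)=(u-v)-\frac13(u+v)$ and symmetrize with an independent sample. This bounds the expectations of $\sup_{\mathcal G}(\|g\|_\mu^2-2\|g\|_n^2)$ and $\sup_{\mathcal G}(\|g\|_n^2-2\|g\|_\mu^2)$ by three times the last display. Both suprema are nonnegative. By Markov's inequality, they are at most $\epsilon$ for $n\in\{S,N\}$ with probability $1-o(1)$. Composing these inequalities and using homogeneity proves (i).

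(ii) The tail $T_m(A)=\sum_{i>m}\lambda_i(A)$ is an infimum of linear functions of $A$, so it is concave. Therefore
$$
\mathbb E\,T_m(K)\le\mathbb E\,T_m(K^0)\le T_m(\Sigma)\le Cm^{1-\alpha}.
$$
Apply Markov's inequality at all dyadic $m\le S$, and use $\lambda_{2m}\le T_m/m$ and $\lambda_1(K)\le2$. For the second claim, take $m=\lceil t^{-1/\alpha}\rceil$ in $\mathrm{df}_t\le m+T_m/t$ and apply Markov's inequality again.

(iii) By (i) and $\epsilon\le\lambda$, we have $\Sigma\preceq4(\Sigma_S+\lambda)$. Operator monotonicity of the power $2r-1$ gives the first bound. Since $\mathcal S\Sigma_S=K^0\mathcal S$ and $\|(K^0_\lambda)^{-1/2}\mathcal S\|\le1$, it follows that $\|(K^0_\lambda)^{-r}\mathcal Sf\|\le2$. Independence of the features gives
$$
\mathbb E\|(K_\lambda^0)^{-1}(K-K^0)\|_F^2\le\frac{2\,\mathbb E\,\mathrm{df}_\lambda(K^0)}{\lambda J_+}\le\frac{Cd^{1+\alpha}}{J_+}.
$$
With the required probability this norm is at most $1/2$, so $\|K_\lambda^{-1}K^0_\lambda\|\le2$. The Cordes inequality $\|A^rB^r\|\le\|AB\|^r$ completes the proof. ∎

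### A.4 The risk bound

Work on the event of Lemma A.3 with $t=\lambda$. Lemma A.2 applies with $\kappa,\ell\le C\log N$.

For a vector $c$ indexed by the retained features, put $\Psi c=\sum_jc_j\sqrt{w_j/J_+}\,\varphi_j$. By (3) and Cauchy–Schwarz, $[\Psi c]\le\|c\|$. Let $Z$ and $Z_N$ be the matrices of these features on the first $S$ inputs and on all $N$ inputs, divided by $\sqrt S$ and $\sqrt N$ respectively. Then $\hat K=ZZ^T$. Put $A=Z^TZ$ and $B=Z_N^TZ_N$. Lemma A.3(i) gives $A_\lambda\preceq4B_\lambda$ and $B\preceq4A+3\epsilon I$. Hence
$$
\mathrm{df}_\lambda(B)\le16\,\mathrm{df}_\lambda(\hat K)+12J\epsilon/\lambda\le Cd,
$$
where we used $\epsilon/\lambda=d^{-\beta}$ and $\theta<1+\beta$.

Fix $f\in\mathcal F$. Set $u=\hat K_\lambda^{-1}\mathcal Sf$, $c=Z^Tu$ and $\rho=f-\Psi c$. Lemmas A.2 and A.3(iii) give $\|u\|\le C\lambda^{r-1}$. Consequently
$$
\|\rho\|_S^2=\lambda^2\|u\|^2\le C\epsilon,\qquad \lambda^2\|A_\lambda^{-1/2}c\|^2\le\lambda^2\|u\|^2\le C\epsilon,\qquad \|c\|^2\le2\|K_\lambda^{-1/2}\mathcal Sf\|^2\le C .
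$$
Thus $[\rho]\le C$, and both $\|\rho\|_N^2$ and $\|\rho\|_\mu^2$ are at most $C\epsilon$.

The ridge coefficients $\hat c$ satisfy $B_\lambda(\hat c-c)=Z_N^T(\boldsymbol\rho+\boldsymbol\xi)-\lambda c$, where $\boldsymbol\rho=(\rho(x_n))_n/\sqrt N$ and $\boldsymbol\xi=(\xi_n)_n/\sqrt N$. Therefore
$$
\mathbb E_\xi\|B_\lambda^{1/2}(\hat c-c)\|^2\le2\|\rho\|_N^2+2\lambda^2\|B_\lambda^{-1/2}c\|^2+\frac{\mathrm{df}_\lambda(B)}N\le C\epsilon .
$$
Finally, $\hat f_{w,\lambda}-f=\Psi(\hat c-c)-\rho$, and Lemma A.3(i) gives $\|\Psi(\hat c-c)\|_\mu^2\le4\|B_\lambda^{1/2}(\hat c-c)\|^2$. ∎

## B Proof of Theorem 3.3

Put $c_0=3^{-\alpha}/4$. Both constructions use finitely many points at mutual distance at least $\varrho$. As $\varrho\to\infty$, the operator $L$ converges to multiplication by the point masses. We verify Assumption 2.1 in this limit with room to spare, and then take $\varrho$ large. The bound $\lambda_1(L)\le\operatorname{tr}L=1$ always holds.

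### B.1 Part (a)

We use a Toeplitz rank argument, related to classical lower bounds for power sums [13]. Let $n=4J$. Give mass $c_0n^{-\alpha}$ to each point $\varrho t$ with $t$ an integer and $0<|t|<n$. Give the remaining mass, which is at least $1/2$, to the origin. Let $f$ equal $1/4$ at the origin and $0$ at the other points. Assumption 2.1 holds for large $\varrho$.

If $g$ is a combination of $J$ cosines, the matrix $M=(g(\varrho(s-t)))_{s,t\le n}$ has rank at most $2J$. Thus
$$
n\sum_{|t|<n}(f-g)(\varrho t)^2\ge\|\tfrac14I-M\|_F^2\ge\frac{n-2J}{16}=\frac n{32}.
$$
It follows that $\|f-g\|_\mu^2\ge c_0n^{-\alpha}/32$. ∎

### B.2 Part (b): the instance

Let $\ell=\log N$, and set
$$
h=\lceil d\ell^2\rceil,\qquad b=\lceil d\ell^4\rceil,\qquad a=4\big\lfloor d^{\beta/(1+\beta)}\ell^{-3-4\alpha}\big\rfloor,\qquad J=\lfloor ab/\ell^2\rfloor .
$$
For large $N$ we have $\ell^2\le a\le d$ and $J\ge b$. Also $J$ exceeds the sparsity in the theorem. By enlarging the pool, we may assume $J_+\ge h$.

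The support of $\mu$ consists of the points $\varrho e_i$ in $\mathbb R^{1+a+b}$. There are $a$ *head* points of mass $\mu_A=c_0a^{-\alpha}$ and $b$ *tail* points of mass $\mu_B=c_0b^{-\alpha}$. One further point carries the remaining mass. The target $f_s$ equals $\frac12\mu_A^{r-1/2}$ at the $s$th head point and vanishes at the other points. Assumption 2.1 holds for large $\varrho$.

Let $F$ be the matrix of pool features evaluated on the support. Let $Y$ consist of its $b$ tail rows and $X$ of its other $a+1$ rows. A subscript denotes a set of columns. As $\varrho\to\infty$, the phases modulo $2\pi$ converge in total variation to independent uniform variables. At a cost of $o(1)$ in probability, we may therefore assume that the entries of $F$ are independent and bounded by $\sqrt2$, with mean zero and variance one.

We use three standard facts.

- The singular values of an $m\times n$ matrix with such entries lie within $C(\sqrt n+t)$ of $\sqrt m$, with probability at least $1-2e^{-t^2}$ [19, Theorem 4.6.1].
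- By Talagrand's inequality, a nonnegative convex $1$-Lipschitz function of independent variables bounded by $\sqrt2$ is within $t$ of its root mean square, with probability at least $1-Ce^{-ct^2}$ [19, Theorem 5.2.16].
- By Warren's bound, $m$ polynomials of degree at most $q$ in $n\le m$ variables have at most $(8eqm/n)^n$ sign patterns in $\{-,0,+\}^m$ [9].

**Lemma B.1.** With probability $1-o(1)$, the following hold.

(i) $\|F_T\|^2\le C(b+|T|\ell)$ for all $T$. Consequently, $\|F\operatorname{diag}(v)F^T\|\le C(b\|v\|_\infty+\ell\|v\|_1)$ for all $v\ge0$.

(ii) $\|Yc\|\ge\frac12\sqrt b\,\|c\|$ whenever $\|c\|_0\le h$.

(iii) Let $|H|=h$, and let $\Pi_H$ project onto the orthogonal complement of the range of $Y_H$. Let $v\ge0$ vanish on $H$, with $\|v\|_0\le J$. Then every $(a/4)$-dimensional subspace of the range of $\operatorname{diag}(v)X^T$ contains a vector $c\ne0$ with $\|\Pi_HYc\|\ge\frac14\sqrt b\,\|c\|$.

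(iv) The empirical mass of every support point is within a factor of two of its true mass.

*Proof.* The first claim of (i) and claim (ii) follow from the singular value bound and a union bound, since $h\ell=o(b)$. The second claim of (i) follows by integrating over the level sets of $v$. Claim (iv) is Chernoff's inequality, because $N\mu_B$ grows polynomially in $N$.

For (iii), condition on $X$. Fix $H$ and the support $T$ of $v$; there are at most $e^{CJ\ell}$ choices. Let the columns of $B$ form a basis of the range of $X_T^T$, and put $V=\operatorname{diag}(v_T)$. The projector onto the range of $VX_T^T$ is $VB(B^TV^2B)^{-1}B^TV$. Its entries are ratios of polynomials in $v_T$ of degree at most $2a+2$, with a positive common denominator.

Compare each entry with each multiple of $J^{-3}$ in $[-1,1]$. By Warren's bound, these comparisons have at most $e^{CJ\ell}$ outcomes. Two projectors with the same outcome are within $J^{-2}$ in Frobenius norm. Choose one projector for each outcome. Then choose a $J^{-2}$-net, in Frobenius norm, of the matrices of operator norm at most one that have $a/4$ columns in its range.

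Over all $H$ and $T$, this produces at most $e^{C(J+a^2)\ell}=e^{o(ab)}$ matrices $U'$. Every orthonormal basis $U$ of a subspace as in (iii) is within $2J^{-2}$ of a matrix $U'$ associated with the same $H$ and $T$. We keep only the matrices with $\|U'\|_F^2\ge0.9\,a/4$.

Fix such a $U'$ and condition on $Y_H$. The function $\|\Pi_HY_TU'\|_F$ is convex and $1$-Lipschitz in $Y_T$. Its mean square is at least $(b-h)\|U'\|_F^2\ge0.8\,ab/4$. It is therefore at least $\frac12\sqrt{ab/4}$, except with probability $Ce^{-cab}$. Take a union bound, and pass from $U'$ to $U$ using $\|Y_T\|\le\sqrt{2bJ}$. This gives $\|\Pi_HY_TU\|_F\ge\frac14\sqrt{ab/4}$ for every $U$. One of the columns of $U$ is the required vector. ∎

### B.3 Part (b): bias and variance

Work on the event of Lemma B.1. Let $\Lambda$ be the diagonal matrix of empirical masses. For weights $w$ and ridge parameter $t$, put
$$
v=\frac w{tJ_+},\qquad G=\Lambda^{1/2}F\operatorname{diag}(v)F^T\Lambda^{1/2},\qquad R=(I+G)^{-1}.
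$$
Averaging the responses at each support point gives the bias–variance identity
$$
\|R\Lambda^{1/2}f\|^2+\frac1N\|I-R\|_F^2=\mathbb E_\xi\|\hat f_{w,t}-f\|_N^2\le2\,\mathcal R(\hat f_{w,t},f).
$$

Suppose that $\|w\|_0\le J$ and that $a/2$ of the targets have risk below $\epsilon\ell$, each at some parameter $t_s$. Take $t=\min_st_s$. The bias increases with $t$, and the variance does not depend on the target. Hence
$$
\|I-R\|_F^2\le2d\ell,\qquad \|Re_s\|^2\le\tau^2:=16\,\epsilon\ell\,\mu_A^{-2r}=o(1)
$$
for these $a/2$ head coordinates. Their span contains a subspace $\mathcal V$ of dimension $a/4$ on which $\|Re\|\le\sqrt2\,\tau\|e\|$.

*Step 1: all but $h$ weights are small.* Each eigenvalue of $G$ that is at least one contributes at least $1/4$ to $\|I-R\|_F^2$. There are therefore fewer than $h$ of them. By interlacing, the $h$th eigenvalue of $Y\operatorname{diag}(v)Y^T$ is at most $2/\mu_B$.

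Let $H$ index the $h$ largest entries of $v$, and let $v'$ be $v$ with these entries set to zero. Since $Y\operatorname{diag}(v)Y^T\succeq\|v'\|_\infty Y_HY_H^T$, Lemma B.1(ii) gives $b\|v'\|_\infty\le8/\mu_B$. Parts (i) and (ii) also give
$$
\frac b4\|v'\|_1\le\operatorname{tr}Y\operatorname{diag}(v')Y^T\le\frac{2b}{\mu_B}+Ch\big(b\|v'\|_\infty+\ell\|v'\|_1\big).
$$
As $h\ell=o(b)$, we conclude that $\|v'\|_1\le C/\mu_B$. Therefore
$$
\|F\operatorname{diag}(v')F^T\|\le C\ell/\mu_B. \tag{4}
$$

*Step 2: the fitted coefficients.* Put $\nu=\tau/\sqrt{\mu_B}$. For a unit vector $e\in\mathcal V$, let $u=\Lambda^{1/2}Re$ and $c=\operatorname{diag}(v)F^Tu$. Then $\Lambda^{1/2}Fc=e-Re$. The head and tail coordinates of this identity give
$$
\|Xc\|\ge\tfrac13\mu_A^{-1/2},\qquad \|Yc\|\le2\nu. \tag{5}
$$
Split $u=(u_X,u_Y)$ according to the rows of $X$ and $Y$. Write $c=c_H+c_1+c_2$, where $c_H$ is supported on $H$ and
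$$
c_1=\operatorname{diag}(v')X^Tu_X,\qquad c_2=\operatorname{diag}(v')Y^Tu_Y .
$$
Since $\|u_Y\|\le2\tau\sqrt{\mu_B}$, (4) gives $\|Fc_2\|\le C\ell\nu$.

*Step 3: the contradiction.* The map $e\mapsto c_1$ is linear. We can choose the unit vector $e\in\mathcal V$ so that $\|\Pi_HYc_1\|\ge\frac14\sqrt b\,\|c_1\|$. If the map is injective, this follows from Lemma B.1(iii). Otherwise we take $e$ in its kernel.

Since $\Pi_HYc_1=\Pi_HY(c-c_2)$, we obtain $\|c_1\|\le C\ell\nu/\sqrt b$. By Lemma B.1(i),
$$
\|Fc_1\|\le C\sqrt{J\ell}\,\|c_1\|\le C\nu\sqrt{a\ell}.
$$
The triangle inequality now gives $\|Yc_H\|\le C\nu\sqrt{a\ell}$. Parts (i) and (ii) give $\|Xc_H\|\le C\|Yc_H\|$. Hence $\|Xc\|\le C\nu\sqrt{a\ell}$.

Comparing with (5) yields $\mu_B/\mu_A\le Ca\ell\tau^2$. After substituting the definitions, this reads
$$
d^\beta\le Ca^{1+\beta}\ell^{2+4\alpha},
$$
which contradicts the choice of $a$ for large $N$. ∎

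## C Proofs of Proposition 4.1 and Theorem 4.2

### C.1 Proof of Proposition 4.1

Put $t=m^{-\alpha}$ and $s=\epsilon m^\beta$. Then $\lambda\le t\le1$, $\epsilon\le s\le1$ and $s^{-1/\alpha}=d^{2r}/m^{2r-1}$. Use Lemma A.3 with $S=N$ and the three values $\lambda,t,s$. Since $\mathbb E\|K-K^0\|_F^2\le4/N^3$, we may also assume $\|K-K^0\|\le s$.

*The exact fit.* By Lemma A.3(ii) and (iii), exact kernel ridge regression $\tilde f$ with parameter $\lambda$ satisfies
$$
\mathbb E_\xi\|(\Sigma_N+\lambda)^{1/2}(\tilde f-f)\|_{\mathcal H}^2=\lambda^2\|(\Sigma_N+\lambda)^{-1/2}f\|_{\mathcal H}^2+\frac{\mathrm{df}_\lambda(K^0)}N\le C\epsilon. \tag{6}
$$
Project $\tilde f$ onto the unit ball of $\mathcal H$ in the norm on the left. This preserves the bound and ensures $\|\tilde f\|_{\mathcal H}\le1$.

*The landmarks.* Write $k_n=k(x_n,\cdot)$, and apply Lemma A.1 with error $1/2$ to the vectors $(\Sigma_N+t)^{-1/2}k_n/\sqrt N$. We obtain $\hat\Sigma=N^{-1}\sum_nv_nk_n\otimes k_n$ with $O(m)$ nonzero weights, $\sum_nv_n=N$, and $\Sigma_N+t\preceq2\hat\Sigma_t$.

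Put $g=\hat\Sigma\hat\Sigma_t^{-1}\tilde f$ and $\rho=\tilde f-g=t\hat\Sigma_t^{-1}\tilde f$. The function $g$ is a combination of the selected $k_n$, with coefficients of $\ell_1$ norm at most $\sqrt2/t$. Operator monotonicity and Lemma A.3(iii) give $\|\hat\Sigma_t^{1/2-r}f\|_{\mathcal H}\le C$. Together with (6), this yields
$$
\mathbb E_\xi\|\rho\|_{\mathcal H}^2\le C(t^{2r-1}+\epsilon/\lambda)\le Cm^{-\beta}.
$$
For $m=1$, take $g=0$ and $\rho=\tilde f$ instead. The same bound holds.

*The features.* Apply Lemma A.1 with error $1/2$ to the vectors $K_s^{-1/2}z_j$, preserving $\sum_jw_j$. This selects $O(s^{-1/\alpha})$ features with $K^0\preceq K_s\preceq2\hat K_s$. With $\Psi$ as in Section A.4,
$$
\min_c\big\{\|\rho-\Psi c\|_N^2+s\|c\|^2\big\}=s\,(\mathcal S\rho)^T\hat K_s^{-1}\mathcal S\rho\le2s\|\rho\|_{\mathcal H}^2 .
$$
Let $c$ be the minimizer and set $\hat f=g+\Psi c$. Then $\|c\|\le\sqrt2$, $[\hat f-f]\le4$, and
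$$
\mathbb E_\xi\|\hat f-f\|_N^2\le C(\epsilon+sm^{-\beta})\le C\epsilon .
$$
Lemma A.3(i) transfers this bound to $\mu$. ∎

### C.2 Proof of Theorem 4.2(a)

Apply Proposition 4.1 with $m=d\min\{p,d^{2r}\}^{-1/(2r)}$. It uses $O(D)$ features. If $p\ge d^{2r}$, there are no landmarks. Otherwise $p\le N$, and the landmarks have $O(mp)=O(D)$ coordinates in total.

The coefficient vector has $\ell_1$ norm $O(N)$, and the coordinates are at most $N^2$ in absolute value. Round all these numbers to multiples of $N^{-5}$. The Gaussian kernel is $1$-Lipschitz in each argument, so the predictor changes by $o(1/N)$ uniformly. Each number and each pool index takes $O(\log N)$ bits, and the resulting codebook depends only on the pool. ∎

### C.3 Proof of Theorem 4.2(b)

The construction hides random signs in the positions of a few heavy points. These points make the target smooth, and its values at fixed light points reveal the signs.

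For a small constant $\tau>0$, set
$$
q=\min\{p,\lfloor(\tau d)^{2r}\rfloor\},\qquad a=\lfloor\tau d\,q^{-1/(2r)}\rfloor\ge1,\qquad n=aq .
$$
Then $n\ge c_\tau D$ and $n^{-\alpha}a^{-\beta}\ge\tau^{-2r\alpha}\epsilon$.

Work in the first $q$ coordinates of $\mathbb R^p$. Given $\sigma\in\{\pm1\}^{a\times q}$ with rows $\sigma_s$, define head and tail points by
$$
u_s=sNe_1+\sigma_s/\sqrt q,\qquad x_{st}=sNe_1+2e_t\qquad(1\le s\le a,\ 1\le t\le q).
$$
Give mass $\mu_A=c_0a^{-\alpha}$ to each head point, mass $\mu_B=c_0n^{-\alpha}$ to each tail point, and the rest to the origin. All points lie in the ball of radius $N^2$. Kernel values between points with different indices $s$ are at most $e^{-N}$.

*The eigenvalues.* The origin contributes a rank-one term to $\Sigma$. The head points contribute a term of rank $a$ and norm at most $2\mu_A$. For each $s$, the tail points have Gram matrix $(1-e^{-4})I+e^{-4}\mathbf 1\mathbf 1^T$. The tail contribution therefore has $a$ eigenvalues of size at most $2q\mu_B\le2\mu_A$, and its other eigenvalues are at most $2\mu_B$. By Weyl's inequality, $\lambda_2(L)\le4\mu_A$ and $\lambda_{2a+2}(L)\le2\mu_B$. As $L$ has trace one and rank at most $3n$, Assumption 2.1(a) follows.

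*The target.* Let $f_\sigma=\kappa\sum_sk(u_s,\cdot)$ with $\kappa^2=\mu_A^{2r-1}/(2a)$. Then $f_\sigma=Lg_0$, where $g_0$ equals $\kappa/\mu_A$ on the head points and vanishes elsewhere. We have $\|g_0\|_\mu^2=\kappa^2a/\mu_A$ and $\langle g_0,Lg_0\rangle\le2\kappa^2a$. Hölder's inequality gives
$$
\|L^{1-r}g_0\|_\mu^2\le\langle g_0,Lg_0\rangle^{2-2r}\,\|g_0\|_\mu^{2(2r-1)}\le1,
$$
so $f_\sigma\in\mathcal F$.

*The approximation error.* The tail points do not depend on $\sigma$. At these points,
$$
f_\sigma(x_{st})=\kappa e^{-5/2}\big(\cosh(2/\sqrt q)+\sigma_{st}\sinh(2/\sqrt q)\big)+O(\kappa ae^{-N}).
$$
Take a function space of dimension at most $n/4$, restrict it to the tail points, and add the constant vector. The result is a subspace $\mathcal E\subseteq\mathbb R^n$ of dimension at most $n/2$. For uniformly random $\sigma$, the distance from $\sigma$ to $\mathcal E$ has mean square at least $n/2$. By Talagrand's inequality, this distance is at least $\sqrt n/2$ except with probability $Ce^{-cn}$. In that case, every $g$ in the function space satisfies
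$$
\|g-f_\sigma\|_\mu^2\ge c\,\mu_B\,\frac{\kappa^2n}q\ge c\,n^{-\alpha}a^{-\beta}\ge c\,\tau^{-2r\alpha}\epsilon,
$$
where $c$ does not depend on $\tau$.

Choose $\tau$ so that the right side is at least $A\epsilon$. For small enough $c_A$, a union bound shows that all the spaces in the family fail with probability at least $1/2$ over $\sigma$. If the family is random, Fubini's theorem gives a fixed $\sigma$ for which they all fail with probability at least $1/2$. ∎
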